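# THE MONOTONE HIRSCH BOUND FOR LINEAR PROGRAMS WITH GENERALIZED UPPER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a linear program have $m=M+L$ independent equations in nonnegative variables, and let each variable appear in at most one of the last $L$ equations. If the program has an optimal solution, we prove that from any feasible basis an optimal basis can be reached in at most

$$m+C(M)\log (m+2)$$

simplex pivots, none of which worsens the objective. The constant $C(M)$ depends only on $M$. Thus for fixed $M$ the monotone form of the Hirsch conjecture, which is false as an exact statement, holds up to a logarithmic term. The theorem shows that such pivots exist; it does not analyze a standard pivot rule.

For a linear control problem with fixed state dimension, $K$ time steps, compact convex control sets and no intermediate state constraints, the bound becomes $K+O(\log K)$.

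We also consider programs made of $L$ copies of a fixed polytope $U$, coupled by a fixed positive number of equations. Their largest diameter is $(\delta+o(1))L$, where $\delta$ is the largest diameter of a face of $U$. The paths in this last result need not be monotone.

## Introduction

Since its first years in use, the simplex method has been seen to solve a program with $m$ equations in a small multiple of $m$ pivots. Hirsch's conjecture of 1957 [8] was an attempt to say what makes this possible: any feasible basis should be within $m$ pivots of any other. The simplex method needs the *monotone* form of the conjecture, in which the path ends at an optimal basis and the objective never gets worse. Both forms are false. Klee and Walkup [14] refuted the first for unbounded polyhedra, Todd [17] the second for polytopes, and Santos [16] the first for polytopes. The general upper bounds are quasi-polynomial [13].

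Van Slyke [18] raises this question in a footnote. He then studies a class of programs in which $m$ is large for a simple reason:

$$
\begin{aligned}
\text{Minimize}\quad & \textstyle\sum_j f_jx_j\\
\text{subject to}\quad & \textstyle\sum_j P^jx_j=b &&(M\text{ equations}),\\
& \textstyle\sum_{j\in S_\ell}x_j=1 &&(\ell=1,\dots,L),\\
& x\ge 0,
\end{aligned}\tag{1}
$$

where the sets $S_\ell$ are disjoint. A discretized linear control problem has this form, with one set for each time step and one coupling equation for each state variable. So do the master program of the decomposition principle and the linear relaxations of multidimensional knapsack and generalized assignment problems. The generalized upper bounding technique of Dantzig and Van Slyke [10] carries out each pivot with a working basis of order $M$. It leaves open how many pivots are needed.

We determine this number, for fixed $M$, up to a logarithmic additive term. Any path between two bases that differ in $N$ columns has at least $N$ pivots. Theorem I.1.3 gives a monotone path to an optimal basis with at most $N+C(M)\log(N+2)$ pivots. Since $N\le m$, the Hirsch bound holds asymptotically. Neither the number of columns nor the size of the coefficients enters the estimate.

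The closest earlier results are the following.

- The Hirsch bound holds for a cube cut by one hyperplane [11, Theorem 2.24].
- Blanchard, De Loera and Louveaux [3] bound monotone paths for several structured classes, among them $N$-fold programs, by counting edge directions.
- Borgwardt, Grewe and Lee [4] bound the diameter of a 2-sum of polyhedra in terms of its parts.
- Black and Steiner [2] show that finding a shortest monotone path is NP-hard already for fractional knapsack polytopes.
- For fixed $M$, programs such as (1) can be solved in linear or nearly linear time [20, 7], but by methods that do not follow edges.

We know of no published bound on monotone paths for (1) in which the coefficient of $L$ is independent of $M$.

Two ideas underlie the proof. The first is that columns which are oriented alike with respect to the other columns in use behave as one column. A long string of pivots among them is a single pivot of a small model program, and a parametric rule keeps the model from cycling. The second is to measure progress by counting the minimal sets of columns that support a direction with prescribed signs. A positive fraction of these sets can be destroyed at the price of a bounded number of extra pivots.

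Chapter I states the theorem and reduces it to a normal form. Chapter II constructs the path. Chapter III treats optimal control and block-angular programs. An appendix contains the two results from combinatorial geometry that we use.

The symbol /// closes a proof. Statements and equations share one numbering, and the chapter is named only in references from outside it.

## Chapter I: Programs with Generalized Upper Bounds

**0. Notation:** Inequalities between vectors hold componentwise. If $G$ is a set of indices, $q_G$ is the corresponding part of the vector $q$. Logarithms are natural. In Chapters I and II the constants implied by $O(\cdot)$ are absolute.

**1. The Main Theorem:** We consider the program

$$\text{Minimize } fx\quad\text{subject to}\quad Dx=b,\quad x\ge0.\tag{1.1}$$

The matrix $D$ has $m=M+L$ linearly independent rows, and each column has at most one nonzero entry in the last $L$ rows. The columns with a nonzero entry in row $M+\ell$ form the $\ell$-th *set*.

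A *pivot* passes from a feasible basis to another that differs from it in one column. It is *monotone* if the entering column has nonpositive reduced cost. When no reduced cost of a nonbasic column vanishes, the monotone pivots are those of the primal simplex method with free choice of the entering column.

**1.2 Lemma** ([10]): *A basis contains a column from every set, and at most $M$ sets contribute more than one column to it.*

**Proof:** A basis has $M+L$ columns and no zero row. ///

**1.3 Theorem** (Monotone paths): *There is an absolute constant $\kappa$ for which the following holds with $C(M)=(M+2)^{\kappa(M+1)^3}$. Suppose that (1.1) has an optimal solution, and let $B$ be a feasible basis. Then there is an optimal basis $B^*$ that can be reached from $B$ in at most*

$$N+C(M)\log(N+2)$$

*monotone pivots, where $N=|B\setminus B^*|\le m$.*

**1.4 Remarks:** If the optimal basis is unique, at least $N$ pivots are necessary.

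The additive term cannot be dropped. Todd's example [17] has four equations and needs five monotone pivots. Its product with an $L$-cube has $M=4$ and needs $m+1$.

Every vertex is the unique optimum of some objective. Hence any two vertices of the feasible set of (1.1) are joined by a path of at most $m+C(M)\log(m+2)$ edges. We use this in Chapter III.

**2. A Normal Form:** Consider the program

$$\text{Minimize } cz\quad\text{subject to}\quad y+Az=g,\quad y\ge0,\quad 0\le z\le1,\tag{2.1}$$

where $A$ is a $d\times N$ matrix, $g>0$ and $c>0$. Its optimum is $z=0$.

The variable $z_j$ has column $a_j$ and cost $c_j$. The *slack* $y_i$ has the $i$-th unit vector as its column and has cost zero. An *extended column* is a column with its cost appended.

We call (2.1) *generic* if

- any $d$ columns are linearly independent;
- any $d+1$ extended columns are linearly independent;
- at every vertex exactly $d$ variables, the *basic* ones, are not at a bound.

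These conditions hold for almost all $(A,g,c)$.

**2.2 Theorem:** *Let (2.1) be generic, with $d\ge1$. From any vertex there is a path to $z=0$ along which $cz$ strictly decreases and which has at most $N+(d+1)^{O(d^3)}\log(N+2)$ edges.*

This is proved in Chapter II. We first derive the main theorem from it.

**Proof of 1.3:** Let $D_B$ be the matrix of the basis $B$, and replace $b$ by $b+D_B(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T$. For small $\varepsilon>0$ the basis $B$ stays feasible. Every feasible basis of the new program is nondegenerate and is feasible for the old one.

The new program has a feasible basis $B^*$ with nonnegative reduced costs, and $B^*$ is optimal for the old program too. Raise the costs of the columns outside $B^*$ slightly. This makes their reduced costs at $B^*$ positive, and it keeps every positive reduced cost, at every basis, positive. It suffices to treat this perturbed program. Discard the columns outside $B\cup B^*$.

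Call a set *plain* if it contains exactly one column of $B$ and exactly one of $B^*$. By 1.2, all but at most $2M$ sets are plain.

- If the two columns of a plain set coincide, the variable is a positive constant. Eliminate it together with its equation.
- If they differ, scale them so that the equation reads $x_j+x_{j'}=1$, with $j\in B$ and $j'\in B^*$. Eliminate $x_{j'}$ and keep the bound $x_j\le1$.

There remain $d\le3M$ equations and $d$ variables of $B^*$. Call these variables $y$ and solve the equations for them. Let $z$ be the $N$ variables of $B\setminus B^*$. We obtain (2.1), with $c$ the reduced costs at $B^*$, except that some $z_j$ have no upper bound.

Since $c>0$, these $z_j$ are bounded on the region where the objective is at most its initial value. Scale them to be at most $1/2$ there, and add the bounds $z_j\le1$.

If $d=0$, lower the variables one at a time. Otherwise perturb $(A,g,c)$ to be generic, and apply 2.2 from the vertex corresponding to $B$. Let the perturbation tend to zero. There are finitely many possible sequences of bound patterns, so one of them occurs for arbitrarily small perturbations.

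Each vertex of this sequence has a limit point that is feasible for the unperturbed (2.1) and whose objective is at most the initial value. No added bound is attained there. The limit therefore gives a feasible point of the nondegenerate program that vanishes outside $m$ specified columns. These columns form a feasible basis, since otherwise there would be a basic solution with fewer than $m$ positive variables.

Consecutive bases obtained in this way differ in one column, and the entering reduced cost is nonpositive by continuity. The first basis is $B$ and the last is $B^*$. ///

## Chapter II: Construction of the Path

**0. Introduction:** Throughout this chapter the program (I.2.1) is generic. A variable $z_j$ is *alive* if it is positive and *dead* otherwise. A path is *proper* if $cz$ strictly decreases along each edge and no dead variable ever changes. An edge is *wasted* unless a variable dies on it.

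A proper path has at most $N$ edges that are not wasted. We must therefore reach $z=0$ by a proper path with few wasted edges.

**1. Sweeps:**

**1.1 Definitions:** A *family* consists of $r$ disjoint *classes* of variables. Each class is either a single slack or a nonempty set of $z$-variables, called a *queue*. A queue is *exhausted* when all its variables are dead.

Pick one variable from each of $d$ given classes and take the determinant of their columns. The family is *uniform* if the sign of this determinant never depends on the variables picked, and the same is true for $d+1$ classes and extended columns.

A vertex is *aligned* with the family if every basic variable lies in a class and no class contains two basic variables. A class is then *basic* if it contains a basic variable. It is *waiting* if it is neither basic nor exhausted.

Fix a representative of each class $i$, with column $\hat a_i$ and cost $\hat c_i$. A *dependence* is a vector $\xi\in\mathbb R^r$ with $\sum_i\xi_i\hat a_i=0$. Put $s_i=1$ for a slack and $s_i=-1$ for a queue. A dependence is *admissible* at an aligned vertex if $\xi_i=0$ for all exhausted classes and $s_i\xi_i\ge0$ for all waiting classes.

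**1.2 Remark:** Pick one variable from each of $d+1$ classes of a uniform family. Their columns satisfy a linear relation that is unique up to scale. By Cramer's rule it can be scaled to have the same signs as the relation among the representatives. The costs of the two relations then have the same sign as well, because each is given by the determinant of the extended columns.

**1.3 Lemma** (Sweep): *From a vertex aligned with a uniform family of $r$ classes there is a proper path with the following properties. It changes only variables in the classes. It has at most $\binom r{d+1}$ wasted edges. It ends at an aligned vertex where every admissible dependence $\xi$ has $\hat c\xi\ge0$.*

**Proof:** Choose $w\in\mathbb R^r$ with $w_i=0$ for the initially basic classes and $s_iw_i>0$ for the others.

Each set of $d+1$ classes supports a dependence $\xi$, unique up to scale, and $\hat c\xi\ne0$. Assign to this set the *value* $-w\xi/\hat c\xi$. We choose $w$ so that different sets have different values. This is possible because a nonzero dependence cannot be supported on the initially basic classes.

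For a waiting class $i$, let $\xi^i$ be the dependence supported on $i$ and the currently basic classes, normalized by $\xi^i_i=s_i$. We maintain a number $\lambda$, initially zero, such that

$$(w+\lambda\hat c)\,\xi^i\ge0\qquad\text{for every waiting class }i.\tag{1.4}$$

If $\hat c\xi^i\ge0$ for all waiting $i$, we stop. The conclusion then holds, since each admissible dependence is a nonnegative combination of the $\xi^i$.

Otherwise increase $\lambda$ until (1.4) first becomes an equality for a class $k$ with $\hat c\xi^k<0$. Now $\lambda$ is the value of the support of $\xi^k$. We perform a *run*, as follows.

Let a variable of class $k$ enter. It is either a slack at $0$ or a queue variable at $1$. By 1.2, the variables move along the resulting edge with the signs of $\xi^k$, and $cz$ decreases.

Suppose the edge ends with the death of a variable whose queue is not yet exhausted. The other living variables of that queue are at $1$. Let one of them enter. The moving variables again come from the same $d+1$ classes, and this queue again moves downward. By 1.2 the new edge also has the signs of $\xi^k$ and decreases $cz$.

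Continue in this way until, for some class $l$, one of three things happens:

- the queue $l$ is exhausted;
- the slack $l$ falls to $0$;
- a variable of the queue $l$ rises to $1$.

This ends the run. Only its last edge can be wasted, and the final vertex is aligned.

We check (1.4) at the new vertex. For a class $i$ that was waiting and still is, $\xi^i$ changes by a multiple of the old $\xi^k$, on which $w+\lambda\hat c$ vanishes. If $l$ is now waiting, its dependence is a negative multiple of the old $\xi^k$. Then (1.4) holds for $l$ with equality, and $\hat c\xi^l>0$.

In particular, the next run cannot use the same $d+1$ classes. Its value is at least the present $\lambda$ and differs from it. So the values of successive runs strictly increase, and there are at most $\binom r{d+1}$ runs. ///

**2. Removing the Moves of One Type:** Decreasing $z$ by a vector $e\ge0$ lowers the objective and changes $y$ by $Ae$.

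**2.1 Definition:** A *type* is a pair $(G,I)$ of disjoint subsets of $\{1,\dots,d\}$. A *move* of this type is a nonzero vector $e\ge0$ with

$$(Ae)_G=0,\qquad (Ae)_I\ge0.$$

The type is *available* if some such move is supported on living variables.

Along a proper path, a type that has become unavailable remains so.

Let $\Pi$ be the set of row vectors $\pi$ that vanish outside $G\cup I$ and satisfy $\pi_I\ge0$. Separating a polytope from the cone $\{q: q_G=0,\ q_I\ge0\}$ gives the following criterion.

$$
\begin{gathered}
\text{A set }X\text{ of indices supports a move if and only if}\\
\text{for each }\pi\in\Pi\text{ there is a }j\in X\text{ with }\pi a_j\ge0.
\end{gathered}\tag{2.2}
$$

**2.3 Lemma:** *Let $(G,I)$ be a type, and start from a vertex with $y_G=0$. There is a proper path, along which $y_G=0$, with at most $(d+1)^{O(d^3)}\log(N+2)$ wasted edges. At its end either the type is unavailable or $y_i=0$ for some $i\notin G\cup I$.*

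**Proof:** We repeat the following round as long as neither conclusion holds.

*Weights.* Let $\mathcal H$ be the collection of minimal sets of living variables that support a move of type $(G,I)$, and put $h=|\mathcal H|$. By Carathéodory's theorem each member has at most $d+1$ elements. Hence $1\le h\le(N+1)^{d+1}$.

Give each variable a weight equal to the number of members of $\mathcal H$ that contain it. For the moment ignore the variables of weight zero. The total weight is at most $(d+1)h$. By (2.2), for every $\pi\in\Pi$ the set $\{j:\pi a_j\ge0\}$ meets every member of $\mathcal H$, so its weight is at least $h$.

By A.4 there are sets $X_1,\dots,X_K$ of living variables, each of weight at least $h/2$, such that each of these sets $\{j:\pi a_j\ge0\}$ contains some $X_k$. Here $K\le(d+1)^{O(d)}$. Using (2.2) again, we find:

$$\text{Any set that meets all of }X_1,\dots,X_K\text{ supports a move of type }(G,I).\tag{2.4}$$

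*The family.* Put $\eta=h/(4K+2d)$. We choose subsets $Y_k\subset X_k$ for $k=1,\dots,K$ in turn.

If $X_k$ contains a variable of weight at least $\eta$, let $Y_k$ consist of that variable alone.

Otherwise let $Y_k$ consist of nonbasic variables of $X_k$ that have not been used before and have total weight in $[\eta,2\eta)$. This is possible, because such variables have individual weights below $\eta$ and total weight at least

$$h/2-d\eta-2(K-1)\eta=2\eta.$$

Any two of the $Y_k$ are equal or disjoint. A set $Y_k$ that contains a basic variable has no other element.

Take the distinct $Y_k$ as queues. Add each remaining basic $z$-variable as a queue by itself, and add each slack $y_i$ with $i\notin G$. This family has $r\le K+2d$ classes, and the current vertex is aligned with it.

Apply A.3, giving the added variables weight one. We obtain a uniform family in which each $Y_k$ has been replaced by a subset $C_k$ of weight at least $\gamma\eta$, where

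$$\gamma^{-1}\le(d+1)^{50(d+1)^3}(K+2d+2)^{(d+1)^2}=(d+1)^{O(d^3)}.$$

Classes with one element are unchanged, so the vertex is still aligned.

*The sweep.* Apply 1.3 to this family. The slacks in $G$ belong to no class, so they remain zero. We claim that at the end either some $C_k$ is exhausted or $y_i=0$ for some $i\notin G\cup I$.

Suppose not. By (2.4), the representatives of the $C_k$ support a move $e$. Define $\xi$ to be $-e$ on the queues and $(Ae)_i$ on each slack $i\notin G$. Since $(Ae)_G=0$, this is a dependence. It is admissible, for three reasons:

- it is nonpositive on the queues and vanishes on the exhausted ones;
- it is nonnegative on the slacks in $I$;
- all other slacks of the family are basic.

But $\hat c\xi=-ce<0$, contrary to 1.3. This proves the claim.

*Counting.* If $y_i=0$ for some $i\notin G\cup I$, we are finished. Otherwise some $C_k$ is exhausted. It meets at least $\gamma\eta/(d+1)$ members of $\mathcal H$. The new collection consists of those old members whose variables are all still alive. Its size is therefore at most $(1-\beta)h$, where

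$$\beta=\frac{\gamma}{(d+1)(4K+2d)}\ge(d+1)^{-O(d^3)}.$$

Using this lower bound on $\beta$ in every round, we see that there are at most $(d+1)^{O(d^3)}\log(N+2)$ rounds. Each wastes at most $\binom{K+2d}{d+1}=(d+1)^{O(d^2)}$ edges. ///

**3. The Order of the Types:** An application of 2.3 may be interrupted by a slack that falls to zero. We now choose the types so that this happens only a bounded number of times.

**Proof of Theorem I.2.2:** We divide the path into *stages*. Each stage begins at a vertex with $z\ne0$. It ends when a type that was available at its beginning has been found to be unavailable. There are $3^d$ types, and hence at most $3^d$ stages.

Let $Q$ be the convex hull of the columns $a_j$ that are alive at the beginning of a stage. The set $Q$ is kept fixed during the stage. For a set $T$ of rows, let $q(T)$ be the point of least Euclidean norm in

$$\{q\in Q:\ q_T\ge0\},$$

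provided this set is nonempty. It is nonempty whenever $y_T=0$ at a point of the stage with $z\ne0$. Indeed, $(Az)_T=g_T>0$ there, and $Az/\sum_jz_j$ belongs to $Q$.

We maintain a set $G$ of rows such that $y_G=0$ at the current vertex and $q(G)_G=0$. Initially $G$ is empty. Put

$$I=\{i\notin G:\ q(G)_i\ge0\}.$$

Since $q(G)\in Q$, the type $(G,I)$ was available at the beginning of the stage. Apply 2.3 to it. If the type is now unavailable, the stage ends.

Otherwise $z\ne0$, and $y_i=0$ for some row $i$ with $q(G)_i<0$. Put $T=G\cup\{i\}$. Then $y_T=0$, so $q(T)$ exists. It satisfies the constraints that define $q(G)$ but differs from $q(G)$. Since the point of least norm is unique,

$$\|q(T)\|>\|q(G)\|.$$

Let $G'=\{k\in T:\ q(T)_k=0\}$. Deleting inactive constraints does not change the minimum of a convex program, so $q(G')=q(T)$. We may therefore continue with $G'$ in place of $G$.

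The norm of $q(G)$ strictly increases, so no set $G$ occurs twice in a stage. Thus 2.3 is applied at most $2^d$ times in each stage and at most $6^d$ times in all.

A new stage can be started whenever $z\ne0$, so the process ends at $z=0$. The resulting path is proper and has at most $(d+1)^{O(d^3)}\log(N+2)$ wasted edges. ///

**3.1 Remarks:** The normal form is defined from an optimal basis. Our construction therefore shows what the simplex method can do with well-chosen entering columns, and makes no claim about the usual rules for choosing them.

The logarithm comes only from the number of rounds in 2.3. We do not know whether it can be removed.

## Chapter III: Optimal Control and Decomposition

**1. Linear Optimal Control:** Consider the discretized problem of [18, Section III.6] with fixed end conditions:

$$
\begin{aligned}
\text{Minimize}\quad & x_0^K\\
\text{subject to}\quad & x^{i+1}=\bar A^ix^i+u^i\Delta t,\quad u^i\in U^i\qquad(i=0,\dots,K-1),\\
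& x^0\text{ given},\qquad x_1^K,\dots,x_n^K\text{ prescribed}.
\end{aligned}\tag{1.1}
$$

Here $x^i\in\mathbb R^{n+1}$, and the sets $U^i$ are compact and convex.

Eliminate the states and write each $u^i$ as a convex combination of points of $U^i$. After redundant equations are deleted, this is a generalized program with at most $n$ coupling equations and $K$ convexity equations. It has one column for each time $i$ and each point of $U^i$.

**1.2 Theorem:** *From any feasible basis of this program, an optimal solution of (1.1) can be reached in at most*

$$K+n+C(n)\log(K+n+2)$$

*monotone pivots.*

**Proof:** The feasible set of (1.1) is nonempty and compact, so an optimal control exists. Adjoin its $K$ columns to the given basis. The resulting finite program has the same optimal value as (1.1), and Theorem I.1.3 applies to it. ///

**1.3 Remarks:** The bound is uniform in the dynamics, the step length and the control sets. The entering columns can be restricted to extreme points of the $U^i$, by first writing the optimal control in terms of extreme points.

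The coefficient of $K$ cannot be lowered. Already for $n=0$, a control that is wrong at every time step needs $K$ pivots.

Constraints on the intermediate states are covered only if their number is added to $n$.

**2. Block-Angular Programs:** A polytope of controls may also be kept in its original coordinates. The paths must then follow its edges. Fix a polytope $U$ and a number $M\ge1$, and consider

$$P=\Big\{(x_1,\dots,x_L)\in U^L:\ \sum_\ell A_\ell x_\ell=b\Big\},\qquad b\in\mathbb R^M.\tag{2.1}$$

We call $x_\ell$ the $\ell$-th *block*. At a vertex of $P$, all but at most $M$ blocks are vertices of $U$.

Let $\delta$ be the largest diameter of the graph of a face of $U$, including $U$ itself. In this section implied constants may depend on $U$ and $M$.

**2.2 Theorem** (Decomposition): *For fixed $U$ and $M\ge1$, the largest diameter of a polytope of the form (2.1) is $(\delta+o(1))L$ as $L\to\infty$.*

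Thus the number of coupling equations does not affect the leading term. We first need a cruder estimate.

**2.3 Lemma:** *Two vertices $u,v$ of $P$ that differ in $k$ blocks are at distance $O(k+1)$.*

**Proof:** For these blocks put $x_\ell=u_\ell+\tau_\ell(v_\ell-u_\ell)$, and keep the other blocks fixed. The feasible vectors $\tau$ form a section of $[0,1]^k$ by $M$ equations. By I.1.4, its vertices $\tau=0$ and $\tau=1$ are joined by a path of $O(k+1)$ edges.

On each such edge, all but at most $M+1$ of the $\tau_\ell$ are constantly $0$ or constantly $1$. The image of the edge therefore lies in a face of $P$ in which all but $3M+1$ blocks are fixed at vertices of $U$. Such a face has $O(1)$ vertices.

Consecutive faces meet, and so share a vertex. The first contains $u$ and the last contains $v$. ///

**Proof of 2.2:** Let $F$ be a face of $U$ of diameter $\delta$. Then $F^L$ is cut out of $U^L$ by one equation and has diameter $\delta L$. This gives the lower bound.

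For the upper bound, fix $0<\varepsilon<1$ and two vertices $u,v$ of $P$. Call the block $\ell$ *regular* if both $u_\ell$ and $v_\ell$ are vertices of $U$. At most $2M$ blocks are not regular.

*Random trajectories.* For a regular block let $F$ be the smallest face of $U$ containing $u_\ell$ and $v_\ell$. Their midpoint lies in the relative interior of $F$. It is therefore the mean of a probability distribution $\nu$ that gives every vertex of $F$ mass at least $\rho$. Since $U$ has finitely many pairs of vertices, $\rho>0$ may be taken to depend only on $U$.

Choose an integer $T\ge1/(\varepsilon\rho)$. Write $[p]$ for the unit mass at $p$, and put

$$\nu_t=\varepsilon\nu+(1-\varepsilon)\Big(\big(1-\tfrac tT\big)[u_\ell]+\tfrac tT\,[v_\ell]\Big),\qquad t=0,\dots,T.$$

The mean of $\nu_t$ is $(1-\theta_t)u_\ell+\theta_tv_\ell$, where $\theta_t=\varepsilon/2+(1-\varepsilon)t/T$ is the same for all blocks.

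Take a shortest path from $u_\ell$ to $v_\ell$ in $F$. Sending mass $(1-\varepsilon)/T$ along each of its edges simultaneously turns $\nu_t$ into $\nu_{t+1}$. The mass is available, because each vertex holds at least $\varepsilon\rho$.

We obtain a random trajectory $X_0,\dots,X_T$ with distributions $\nu_0,\dots,\nu_T$. At each step it stays where it is or crosses one edge. Its expected number of crossings is at most $\delta$. Each of the two *mismatches* $X_0\ne u_\ell$ and $X_T\ne v_\ell$ has probability at most $\varepsilon$.

At time $t$, place each block that is not regular at $(1-\theta_t)u_\ell+\theta_tv_\ell$. The mean positions of all the blocks then satisfy the coupling equations at every time.

*Rounding.* Regard the probabilities of the trajectories of the regular blocks as unknowns. Impose the following equations:

- one convexity equation for each regular block;
- the $M(T+1)$ coupling equations for the mean positions;
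- two equations fixing the total expected numbers of crossings and of mismatches at their present values.

This system is feasible and has generalized upper bounds. By I.1.2 it has a solution in which all but $M(T+1)+2$ regular blocks use a single trajectory.

We thus have points $x^0,\dots,x^T$ of $P$ in which all but $s=M(T+3)+2$ blocks follow single trajectories. These trajectories have at most $\delta L$ crossings and at most $2\varepsilon L$ mismatches in all.

*The path.* Let $p^t$ be a vertex of the smallest face of $P$ containing $x^t$. It agrees with $x^t$ in every block that follows a single trajectory. Let $k_t$ be the number of these blocks that cross an edge between times $t$ and $t+1$.

Both $p^t$ and $p^{t+1}$ lie in a face of $P$ in which $k_t$ blocks are confined to edges, at most $s$ blocks are free, and the rest are fixed. Describe the free blocks by the slack variables of the facets of $U$. This face is then the feasible set of a program (I.1.1) with at most $k_t$ sets and $O(s)$ other equations. By I.1.4, the distance from $p^t$ to $p^{t+1}$ is at most $k_t+C_\varepsilon\log(L+2)$, where $C_\varepsilon$ depends only on $\varepsilon$, $U$ and $M$.

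By 2.3, the distances from $u$ to $p^0$ and from $p^T$ to $v$ add up to $O(\varepsilon L+s)$, with a constant independent of $\varepsilon$. The distance from $u$ to $v$ is therefore at most

$$\delta L+O(\varepsilon L+s)+TC_\varepsilon\log(L+2).$$

Divide by $L$, let $L\to\infty$, and then let $\varepsilon\to0$. ///

## ACKNOWLEDGMENTS

The question comes from reading the footnote on the Hirsch conjecture in [18] together with Sections I.3 and III.6 of that report. Several devices in the proof are borrowed.

The rule in II.1.3 is the parametric objective rule of Gass and Saaty [12]. Its use to prevent cycling without control over the leaving variable is discussed by Dantzig [9].

Uniform families come from the same-type lemma of Bárány and Valtr [1]. Selecting large classes whose transversals all surround a point is in the spirit of Pach's selection theorem [15]. The use of a point of least norm in II.3 resembles the finiteness argument for Wolfe's algorithm [19].

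## Appendix A: Two Results from Combinatorial Geometry

**A.1 Theorem** (Bukh and Vasileuski [6, Theorem 1]): *Let $X_1,\dots,X_p$ be disjoint finite subsets of $\mathbb R^k$ whose union is in general position, where $p\ge k\ge2$. There are subsets $Y_i\subset X_i$ with*

$$|Y_i|\ge k^{-50k^3}p^{-k^2}|X_i|$$

*such that the orientation of $k+1$ points taken from distinct $Y_i$ depends only on the sets from which they are taken.*

**A.2 Theorem** (Braverman, Kol, Moran and Saxena [5, Theorem 2.6], after taking complements): *Let $X\subset\mathbb R^d$ be finite and let $0<\varepsilon\le1/2$. There is a collection of at most $(d/\varepsilon)^{O(d)}$ subsets of $X$ such that every halfspace $H$ contains a member $Y$ with $|(H\cap X)\setminus Y|\le\varepsilon|X|$.*

We need both results with weights.

**A.3 Corollary:** *Let a family for a generic program (I.2.1) have $r\ge d$ classes, and give its variables positive integer weights. There is a uniform family consisting of a nonempty subset of each class, and each subset carries at least the fraction*

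$$\gamma=(d+1)^{-50(d+1)^3}(r+2)^{-(d+1)^2}$$

*of the weight of its class.*

**Proof:** Regard the extended columns as points of $\mathbb R^{d+1}$. Add two classes with one point each, namely the origin and the last unit vector.

Consider a simplex formed by the origin and $d+1$ extended columns. Its orientation is the sign of their determinant. For the origin, the last unit vector and $d$ extended columns, the orientation is, up to a fixed sign, the sign of the determinant of the $d$ columns. All these determinants are nonzero.

Replace each point by a cluster of as many points as its weight, with the union in general position. Take the clusters so small that the orientations just described are preserved. Apply A.1, and keep each variable whose cluster meets the selected subset. ///

**A.4 Corollary:** *Let finitely many vectors $a_j\in\mathbb R^d$ have positive integer weights with total at most $(d+1)h$. There are at most $(d+1)^{O(d)}$ sets of indices, each of weight at least $h/2$, such that every set $\{j:\pi a_j\ge0\}$ of weight at least $h$ contains one of them.*

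**Proof:** There are finitely many sets of the form $\{j:\pi a_j\ge0\}$. Each is cut out by an affine halfspace whose boundary contains no $a_j$. Replace each $a_j$ by a cluster of as many points as its weight, so small that it lies on the same side of all these boundaries as $a_j$.

Apply A.2 with $\varepsilon=1/(2d+2)$. Replace each set obtained by the set of indices whose clusters it meets. Every set $\{j:\pi a_j\ge0\}$ then contains one of the new sets and exceeds it in weight by at most $h/2$. Discard the new sets of weight less than $h/2$. ///

## References

[1] Bárány, I. and P. Valtr, "A Positive Fraction Erdős–Szekeres Theorem," Discrete Comput. Geom., Vol. 19, pp. 335–342, (1998).

[2] Black, A. E. and R. Steiner, "Finding Short Paths on Simple Polytopes," arXiv:2603.05482, (2026).

[3] Blanchard, M., J. A. De Loera and Q. Louveaux, "On the Length of Monotone Paths in Polyhedra," arXiv:2001.09575, (2020).

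[4] Borgwardt, S., W. Grewe and J. Lee, "On the Diameter of a 2-Sum of Polyhedra," arXiv:2311.02047, (2023).

[5] Braverman, M., G. Kol, S. Moran and R. R. Saxena, "Convex Set Disjointness, Distributed Learning of Halfspaces, and LP Feasibility," arXiv:1909.03547, (2019).

[6] Bukh, B. and A. Vasileuski, "New Bounds for the Same-Type Lemma," arXiv:2309.10731, (2023).

[7] Cslovjecsek, J., F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel, "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time," arXiv:2002.07745, (2020).

[8] Dantzig, G. B., LINEAR PROGRAMMING AND EXTENSIONS, Princeton University Press, (1963).

[9] Dantzig, G. B., "Making Progress During a Stall in the Simplex Algorithm," Linear Algebra Appl., Vol. 114/115, pp. 251–259, (1989).

[10] Dantzig, G. B. and R. M. Van Slyke, "Generalized Upper Bounding Techniques," J. Comput. System Sci., Vol. 1, pp. 213–226, (1967).

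[11] De Loera, J. A. and E. D. Kim, "Combinatorics and Geometry of Transportation Polytopes: An Update," arXiv:1307.0124, (2013).

[12] Gass, S. and T. Saaty, "The Computational Algorithm for the Parametric Objective Function," Naval Res. Logist. Quart., Vol. 2, pp. 39–45, (1955).

[13] Kalai, G., "Upper Bounds for the Diameter and Height of Graphs of Convex Polyhedra," Discrete Comput. Geom., Vol. 8, pp. 363–372, (1992).

[14] Klee, V. and D. Walkup, "The d-Step Conjecture for Polyhedra of Dimension d < 6," Acta Math., Vol. 117, pp. 53–78, (1967).

[15] Pach, J., "A Tverberg-Type Result on Multicolored Simplices," Comput. Geom., Vol. 10, pp. 71–76, (1998).

[16] Santos, F., "A Counterexample to the Hirsch Conjecture," Ann. of Math., Vol. 176, pp. 383–412, (2012).

[17] Todd, M. J., "The Monotonic Bounded Hirsch Conjecture Is False for Dimension at Least 4," Math. Oper. Res., Vol. 5, pp. 599–601, (1980).

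[18] Van Slyke, R. M., "Mathematical Programming and Optimal Control Theory," Report ORC 68-21, Operations Research Center, University of California, Berkeley, (1968).

[19] Wolfe, P., "Finding the Nearest Point in a Polytope," Math. Programming, Vol. 11, pp. 128–149, (1976).

[20] Zemel, E., "An O(n) Algorithm for the Linear Multiple Choice Knapsack Problem and Related Problems," Inform. Process. Lett., Vol. 18, pp. 123–128, (1984).
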